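# Least squares under multiple derivative constraints: Classification of the uniform Lipschitz property and optimal convergence rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the least squares projection onto functions on $[0,1]^d$ that satisfy an arbitrary finite set of sign constraints on their partial derivatives. We determine exactly when this projection is Lipschitz in the sup-norm. This happens if and only if all constraints have order at most one, or all constraints involve the same variable and their signs obey an explicit combinatorial rule. In one variable, the Lipschitz constant of the constrained spline projection is either bounded over all knot sequences, or has the largest possible order $\sqrt K$ on $K$ equal knot intervals. The positive part rests on an extension of Shadrin's theorem to splines with side conditions. We also show that in the multiresolution norm the uniform Lipschitz property holds for every univariate set of constraints. Consequently, a single stage least squares estimator with no smoothing parameter attains the optimal sup-norm rate away from the boundary under any such constraints. A two stage estimator, in contrast, can lose a power of the sample size.

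**MSC 2020 subject classifications:** Primary 62G08, 41A15; secondary 62G20, 41A29.

**Keywords and phrases:** B-splines, convergence rates, derivative constraints, least squares projection, multiresolution norm, shape constraints.

## 1. Introduction

A derivative constraint prescribes the sign of a derivative of an unknown function. Nonnegativity, monotonicity, convexity, $k$-monotonicity and supermodularity are all of this form, and they often occur together. Utility functions are taken to be increasing, concave, prudent and temperate, which restricts four derivatives [8]. Call prices are decreasing and convex in the strike and increasing in the maturity. The usual way to impose such information is to project the data, or a preliminary estimate, onto the constraint set by least squares [9, 13]. This projection never increases $L_2$ distances. We ask what it does to uniform distances.

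### 1.1. Literature review and motivation

Isotonic regression is nonexpansive in the sup-norm [16]. For monotone and convex splines, sup-norm Lipschitz constants independent of the number of knots were obtained in [19, 21], where this was called the *uniform Lipschitz property*. Lebair and Shen [10] proved the property for a single univariate constraint of any order $k$. They observed that the linear pieces of the projection are orthogonal projectors onto spline spaces with irregular knots, which are bounded by Shadrin's theorem [18]. They deduced that projecting any rate optimal first stage estimator preserves its rate, and they named multiple derivative constraints and multivariate regression as open directions.

Sup-norm nonexpansive operators for range, monotonicity and convexity constraints are constructed in [1] from rearrangements and envelopes, not from least squares. For least squares applied to raw data, global rates under higher order constraints are given in [12], and uniform rates for concave regression in [6]; see [22] for recent work on sup-norm rates by local perturbations. Marshall's lemma and its convex analogue [7] compare integrated errors before and after projection. In two variables, the orthogonal projector onto linear splines is not bounded in the sup-norm uniformly over triangulations [15]. To our knowledge, neither the uniform Lipschitz property nor the sup-norm rate of least squares has been determined for general combinations of derivative constraints.

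### 1.2. Challenges under multiple constraints

With several constraints, the linear pieces of the projection are projectors onto splines that satisfy side conditions $s^{(j)}(z)=0$. There are only boundedly many such conditions, so one might expect Shadrin's theorem to survive. In general it does not. A single condition can force the fit to use a tall, narrow B-spline, which costs little in $L_2$ and much in $L_\infty$. Whether this occurs depends on where the constraints allow $z$ to lie relative to the knots. To exclude it, one must control several side conditions simultaneously, for knots that cluster at many scales. Where it does occur, a risk analysis needs a different form of stability.

### 1.3. Contributions

(1) We classify all finite sets of derivative constraints, in all dimensions, for which least squares is Lipschitz in the sup-norm (Theorems 3.1 and 3.2). The answer depends on the signs as well as the orders, as Table 1 illustrates.

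(2) We extend Shadrin's theorem to splines with arbitrary vanishing derivatives at the endpoints, and with certain interior conditions (Theorem 7.1).

(3) We prove a uniform Lipschitz property in the multiresolution norm for every univariate set of constraints (Theorem 3.3).

(4) We deduce a pointwise oracle inequality and adaptive optimal sup-norm rates for a single stage estimator (Theorem 4.1 and Corollary 4.1). We also show that the two stage principle fails once nonnegativity is added to 3-monotonicity (Proposition 4.1).

**Table 1.** *Instances of the classification.*

| Constraints | Lipschitz in the sup-norm |
|---|---|
| $f\ge0,\ f''\ge0$ | yes |
| $f'\ge0,\ f''\le0,\ f'''\ge0,\ f^{(4)}\le0$ | yes |
| $f\ge0,\ f''\le0,\ f'''\ge0$ | yes |
| $f\ge0,\ f''\ge0,\ f'''\ge0$ | no |
| $f\ge0,\ f'''\ge0$ | no |
| $\partial_1f\ge0,\ \partial_2f\ge0$ | yes |
| $\partial_1^2f\ge0,\ \partial_2f\ge0$ | no |
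| $\partial_1\partial_2f\ge0$ | no |

### 1.4. Organization and notation

Section 2 introduces the constraint cones. Section 3 presents the Lipschitz theorems, and Section 4 derives convergence rates. Section 5 contains the examples behind the negative half of the classification. Conclusions are in Section 6, and the proof of the classification is completed in Section 7.

*Notation.* We write $\|\cdot\|_p$ for the $L_p$-norm and the induced operator norm, and $\langle\cdot,\cdot\rangle$ for the $L_2$ inner product. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the orders of the constraints and the dimension unless stated otherwise. We write $a\asymp b$ if also $b\lesssim a$. The orthogonal projector onto a subspace $V$ is $P_V$, and the least squares projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. Let $\operatorname{Lip}(\mathcal C)\in[0,\infty]$ be the least $L$ such that
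$$\|\Pi_{\mathcal C}y-\Pi_{\mathcal C}y'\|_\infty\le L\|y-y'\|_\infty$$
for all bounded $y,y'$. By truncation, the same inequality then holds for all $y,y'\in L_2$.

## 2. Derivative constraints and constrained splines

### 2.1. Sign patterns

A *sign pattern* is a map $\varepsilon:\mathbb Z_+^d\to\{-1,0,1\}$ with finite nonempty support. It defines the closed convex cone
$$\mathcal C(\varepsilon):=\{f\in L_2([0,1]^d):\ \varepsilon_\alpha\,\partial^\alpha f\ge0\ \text{ for all }\alpha\},$$
where derivatives are distributions on the open cube. For $d=1$ we write $\varepsilon=(\varepsilon_0,\dots,\varepsilon_k)$ with $\varepsilon_k\neq0$, and we assume $k\ge1$.

**Definition 2.1.** An order $j$ of a univariate pattern is *tangential* if
$$j\le k-3,\qquad \varepsilon_j\ne0,\qquad \varepsilon_{j+1}=0,\qquad \varepsilon_j\varepsilon_{j+2}\ge0 .$$
The pattern is *regular* if it has no tangential order.

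At a tangential order, the $j$th derivative of a constrained spline can touch zero at an isolated point between two knots.

### 2.2. B-spline properties

Let $\mathbf t=\{0=t_0<\dots<t_K=1\}$, with $t_i=0$ for $i<0$ and $t_i=1$ for $i>K$. Knot intervals are half-open, except for the last. For $1\le i\le n_p:=K+p-1$, let $B_{p,i}$ be the B-spline of order $p$ with support $[t_{i-p},t_i]$, and put $h_{p,i}:=t_i-t_{i-p}$. For each $p$ these functions are nonnegative and sum to one. Let $S_{\mathbf t}$ be the span of the $B_{k,i}$. We use the following known facts.

(i) *Differentiation* [3]. For $s\in S_{\mathbf t}$, write $s^{(k-p)}=\sum_i b_{p,i}(s)B_{p,i}$. Then
$$b_{p,i}=\frac{p}{h_{p,i}}\,(b_{p+1,i+1}-b_{p+1,i}),\qquad b_{p,1}=s^{(k-p)}(0),\qquad b_{p,n_p}=s^{(k-p)}(1).\tag{1}$$
In particular, each sum $\sum_{l\ge i}B_{k,l}$ is nondecreasing.

(ii) *Stability* [5, Chapter 5]. For $1\le q\le\infty$,
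$$\Big\|\sum_i b_iB_{k,i}\Big\|_q\asymp\big\|(h_{k,i}^{1/q}b_i)_i\big\|_{\ell_q}.\tag{2}$$

(iii) *Shadrin's theorem* [18]. For $s\in S_{\mathbf t}$,
$$\|s\|_\infty\lesssim\max_i\frac{|\langle s,B_{k,i}\rangle|}{h_{k,i}},\qquad\text{and hence}\qquad\|P_{S_{\mathbf t}}\|_1=\|P_{S_{\mathbf t}}\|_\infty\lesssim1.\tag{3}$$

(iv) *Divided differences.* If $w^{(k)}\ge0$ and $q$ is the polynomial of degree less than $k$ interpolating $w$ at distinct points $z_1,\dots,z_k$, then
$$\big(w(x)-q(x)\big)\prod_{m=1}^k(x-z_m)\ge0.\tag{4}$$

### 2.3. Constrained splines

For $d=1$, let $\mathcal C_{\mathbf t}(\varepsilon):=\mathcal C(\varepsilon)\cap S_{\mathbf t}$. The constraint of order $k$ says that the jumps of $s^{(k-1)}$ have sign $\varepsilon_k$ or vanish.

For any subset $\mathcal J$ of the support of $\varepsilon$ and any small $\theta>0$, the polynomial
$$\pi_{\mathcal J}(x):=\sum_{\beta\in\mathcal J}\varepsilon_\beta\,\theta^{|\beta|}x^\beta\tag{5}$$
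satisfies the constraints indexed by $\mathcal J$ strictly on the closed cube.

**Lemma 2.1.** *Smooth functions that satisfy all constraints strictly on the closed cube are dense in $\mathcal C(\varepsilon)$. If $d=1$, the union of the cones $\mathcal C_{\mathbf t}(\varepsilon)$ over dyadic knot sequences is also dense.*

*Proof.* Dilate $f$ about the center of the cube, mollify, and add a small multiple of (5) with $\mathcal J$ the whole support. This proves the first claim. For such a smooth $f$ and $d=1$, replace the monotone function $f^{(k-1)}$ by its step interpolant and integrate $k-1$ times, keeping the initial values. The resulting splines have jumps of the right sign. Their derivatives of order less than $k$ converge uniformly, so the other constraints eventually hold. $\square$

## 3. The least squares projection and the uniform Lipschitz property

### 3.1. Characterization of the projection

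The first lemma is the standard piecewise linear description used in [10, 21]. It holds for any inner product.

**Lemma 3.1.** *Let $\mathcal C$ be a cone defined by finitely many linear inequalities in a finite dimensional space. Then $\Pi_{\mathcal C}y=P_Vy$, where $V$ is the subspace on which all inequalities active at $\Pi_{\mathcal C}y$ are equalities. Moreover, $\Pi_{\mathcal C}y-\Pi_{\mathcal C}y'$ is a convex combination of the vectors $P_V(y-y')$ over such subspaces.*

*Proof.* The first claim follows from the optimality conditions. Thus, on the segment from $y'$ to $y$, the projection is a continuous selection of finitely many affine maps. It is therefore piecewise affine there, and we sum its increments. $\square$

**Lemma 3.2.**

1. *If nonempty closed convex sets increase (or decrease), their projections converge pointwise in $L_2$ to the projection onto the closure of their union (or onto their intersection, if nonempty).*
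2. *Let $\mathcal C$ be a closed convex cone, and let $F\subset\mathcal C$ be the common zero set of a family of continuous linear functionals that are nonnegative on $\mathcal C$. Then $\operatorname{Lip}(F)\le\operatorname{Lip}(\mathcal C)$.*
3. *If $\varepsilon'$ keeps only some of the coordinatewise maximal multi-indices of $\varepsilon$, then $\operatorname{Lip}(\mathcal C(\varepsilon'))\le\operatorname{Lip}(\mathcal C(\varepsilon))$.*
4. *Deleting variables in which no derivative is taken does not change $\operatorname{Lip}(\mathcal C(\varepsilon))$.*

*Proof.* Statement (1) is standard.

(2) By separability, a positive combination of countably many of the functionals gives one functional $\langle\cdot,\Psi\rangle$ whose zero set in $\mathcal C$ is $F$. The function $g_M=\Pi_{\mathcal C}(y-M\Psi)$ satisfies
$$\|g_M-y\|_2^2+2M\langle g_M,\Psi\rangle\le\|\Pi_Fy-y\|_2^2 .$$
Its weak limit points as $M\to\infty$ lie in $F$, so $g_M\to\Pi_Fy$ in $L_2$. Sup-norm bounds pass to $L_2$ limits.

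(3) Let $\mathcal J$ be the set of discarded indices. The retained derivatives annihilate $\pi_{\mathcal J}$. Hence the sets $\mathcal C(\varepsilon)-M\pi_{\mathcal J}$ increase with $M$ and lie in $\mathcal C(\varepsilon')$. Their union contains every smooth element of $\mathcal C(\varepsilon')$. Apply (1) and Lemma 2.1.

(4) A function lies in the cone if and only if almost every slice lies in the lower dimensional cone. Thus the projection acts slice by slice. $\square$

### 3.2. Uniform Lipschitz property in the sup-norm

The next two theorems are our main results. They are proved in Sections 5 and 7.

**Theorem 3.1.** *Let $d=1$.*

1. *If $\varepsilon$ is regular, then $\operatorname{Lip}(\mathcal C(\varepsilon))\le C_k$ and $\operatorname{Lip}(\mathcal C_{\mathbf t}(\varepsilon))\le C_k$ for every knot sequence $\mathbf t$, where $C_k$ depends only on $k$.*
2. *If $\varepsilon$ is not regular, then $\operatorname{Lip}(\mathcal C(\varepsilon))=\infty$, and $\operatorname{Lip}(\mathcal C_{\mathbf t}(\varepsilon))\asymp\sqrt K$ for the knots $t_i=i/K$.*

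**Theorem 3.2.** *For any $d$ and any sign pattern, $\operatorname{Lip}(\mathcal C(\varepsilon))<\infty$ if and only if one of the following holds:*

* *(a) every constraint has total order at most one;*
* *(b) all derivatives are taken in the same variable, and the resulting univariate pattern is regular.*

### 3.3. Uniform Lipschitz property in the multiresolution norm

Let $d=1$. Call a finite measure $\mu$ on $[0,1]$ *admissible* for $\mathbf t$ if
$$\frac12\int_Iq^2\,dx\le\int_Iq^2\,d\mu\le2\int_Iq^2\,dx\tag{6}$$
for every knot interval $I$ and every polynomial $q$ of degree less than $k$. The multiresolution norm [2, 14] is
$$\|g\|_*:=\sup_I\ \mu(I)^{-1/2}\Big|\int_Ig\,d\mu\Big|,$$
where $I$ ranges over all intervals with $\mu(I)>0$. Note that $\|g\|_*\le\|g\|_{L_2(\mu)}$.

**Theorem 3.3.** *Let $\varepsilon$ be any univariate pattern, $\mathbf t$ any knot sequence, and $\mu$ admissible. The $L_2(\mu)$ projection $\Pi$ onto $\mathcal C_{\mathbf t}(\varepsilon)$ satisfies*
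$$\|\Pi y-\Pi y'\|_*\le C_k\|y-y'\|_*\qquad\text{for all }y,y'\in L_2(\mu).$$
*For Lebesgue measure, the same holds for the projection onto $\mathcal C(\varepsilon)$.*

*Proof.* In this proof, inner products, projectors and $\|\cdot\|$ refer to $L_2(\mu)$.

*Step 1: the linear pieces.* Keep the jump inequalities. A constraint of order $k-1$ then reduces to one endpoint inequality. Impose the constraints of orders $j\le k-2$ at finitely many points only. By Lemmas 2.1 and 3.2(1), it suffices to treat these polyhedral cones with a constant depending only on $k$.

Let $\hat s$ lie in such a cone, and let $\mathbf t'$ consist of $0$, $1$ and the knots at which $\hat s^{(k-1)}$ actually jumps. Suppose that $\hat s^{(j)}$, with $j\le k-2$, vanishes at more than $k-j$ of the chosen points. Take $k-j+1$ of these zeros, including the first and the last. The divided difference of $\hat s^{(j)}$ at them is zero. It is also the integral of the one-signed measure $\hat s^{(k)}$ against a kernel that is positive between the extreme zeros. So $\mathbf t'$ has no knot there, and on $S_{\mathbf t'}$ any $k-j$ of these active conditions imply the rest.

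Thus every subspace $V$ in Lemma 3.1 is cut out of some $S_{\mathbf t'}$ by at most $k^2$ conditions $s^{(j)}(z)=0$. In particular, $V$ contains all but at most $k^3$ of the order $k$ B-splines $B_i$ of $\mathbf t'$. Let $h_i$ be their support lengths. It remains to show that $\|P_Vg\|_*\lesssim\|g\|_*$.

*Step 2: two estimates.* Let $u$ be a sum of consecutive $B_i$ that vanishes outside an interval $T$. Then $u=(U-U')\mathbf 1_T$, where $U,U'$ are nondecreasing with values in $[0,1]$. Integrating over their level sets gives
$$|\langle g,u\rangle|\le2\mu(T)^{1/2}\|g\|_*.\tag{7}$$

Next, let $\phi\in S_{\mathbf t'}$ be orthogonal to all but $N$ of the $B_i$. By (2) and (6), the Gram matrix $G$ of the functions $h_i^{-1/2}B_i$ has eigenvalues $\asymp1$. It is banded, so by [4] the entries of $G^{-1}$ decay geometrically away from the diagonal, with constants depending only on $k$. The coefficients of $\phi$ in this basis are obtained by applying $G^{-1}$ to a vector with at most $N$ nonzero entries, each $\lesssim\|\phi\|$. Their $\ell_1$-norm is therefore $\lesssim N\|\phi\|$. By (7),
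$$|\langle g,\phi\rangle|\lesssim N\|\phi\|\,\|g\|_*.\tag{8}$$

*Step 3: conclusion.* Given an interval $I$, let $u$ be the sum of the $B_i$ supported in $I$, and put $\phi:=P_V\mathbf 1_I-u$. Then $\|\phi\|\le2\mu(I)^{1/2}$. If $B_i\in V$, then $\langle\phi,B_i\rangle=\langle\mathbf 1_I-u,B_i\rangle$. The function $\mathbf 1_I-u$ vanishes outside the supports of the at most $2k+2$ B-splines whose supports contain an endpoint of $I$. Hence (8) applies with $N\lesssim1$, and
$$|\langle P_Vg,\mathbf 1_I\rangle|=|\langle g,u+\phi\rangle|\lesssim\mu(I)^{1/2}\|g\|_*.\qquad\square$$

## 4. Estimator risk and optimal convergence rate

Let $d=1$ and consider the model
$$y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,n.$$
Here $f\in\mathcal C(\varepsilon)$ is continuous, the $\xi_i$ are independent standard normal variables, and $0=x_0<\dots<x_n=1$ with $c_1/n\le x_i-x_{i-1}\le c_2/n$. Constants in this section may depend on $c_1$ and $c_2$.

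For $0<r\le k$ and $m=\lceil r\rceil-1$, let $H(r,L)$ be the class of $f$ with $\|f\|_\infty\le L$ and $|f^{(m)}(x)-f^{(m)}(x')|\le L|x-x'|^{r-m}$ for all $x,x'$. Put
$$h_n:=(\log n/n)^{1/(2r+1)},\qquad\rho_n:=h_n^r.$$

### 4.1. The single stage estimator

Let $\mu_n:=\sum_i(x_i-x_{i-1})\delta_{x_i}$. For any function $G$ with total variation $\operatorname{TV}(G)$,
$$\Big|\int G\,d\mu_n-\int G\,dx\Big|\le\frac{c_2}{n}\operatorname{TV}(G).\tag{9}$$
Take the knots $t_i=i/K$ with $K=\lfloor c_0n\rfloor$. Since $\operatorname{TV}(q^2\mathbf 1_I)\lesssim K\int_Iq^2$ in (6), the measure $\mu_n$ is admissible if the constant $c_0>0$ is small enough. Define
$$\hat f_n:=\mathop{\arg\min}_{s\in\mathcal C_{\mathbf t}(\varepsilon)}\ \sum_{i=1}^n(x_i-x_{i-1})\big(y_i-s(x_i)\big)^2 .$$
This estimator uses neither $\sigma$ nor the smoothness of $f$. Let $E(f;x,h)$ be the error of best uniform approximation to $f$ on $[x-h,x+h]$ by polynomials of degree less than $k$.

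**Theorem 4.1.** *For every univariate pattern and all large $n$, there is a random variable $Z_n\ge0$ with $\mathbb EZ_n\lesssim\sigma\sqrt{\log n}+\|f\|_\infty$ such that*
$$|\hat f_n(x)-f(x)|\le C\,E(f;x,h)+\frac{Z_n}{\sqrt{nh}}$$
*simultaneously for all $x$ and all $h$ with $C/n\le h\le\min(x,1-x)$.*

*Proof.* Let $B$ be the cardinal B-spline of order $k$ on $[0,k]$, and set
$$f_B(x):=\sum_{i=1}^{n_k}f\Big(\frac{i-1}{n_k-1}\Big)B(Kx-i+k).$$
The $j$th derivative of $f_B$ is a nonnegative combination of $j$th differences of $f$, so $f_B\in\mathcal C_{\mathbf t}(\varepsilon)$. Also, $|f_B(x)-f(x)|$ is at most the oscillation of $f$ within distance $C/n$ of $x$. Since $f$ has at most $k$ monotone pieces, $\operatorname{TV}(f)\le2k\|f\|_\infty$. Hence
$$\|f-f_B\|_*^2\le\int(f-f_B)^2d\mu_n\lesssim\frac{\|f\|_\infty\operatorname{TV}(f)}n\lesssim\frac{\|f\|_\infty^2}n .$$
Theorem 3.3, applied to the data and to $f_B$, gives
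$$D:=\|\hat f_n-f\|_*\lesssim\sigma\|\xi\|_*+\|f\|_\infty n^{-1/2}.$$
Here $\|\xi\|_*$ is the largest modulus of at most $n^2$ centered normal variables with variances at most $c_2/n$. Thus $\mathbb E\|\xi\|_*\lesssim\sqrt{\log n/n}$.

Fix $x$ and $h$, let $q$ attain $E(f;x,h)$, and put $w:=\varepsilon_k(\hat f_n-q)$, so that $w^{(k)}\ge0$. Let $\ell=h/(2k)$. On any subinterval of $[x-h,x+h]$ of length $\ell$, the $\mu_n$-average of $w$ has modulus at most
$$\eta:=E(f;x,h)+CDh^{-1/2}.$$
Each such interval therefore contains a point where $w\le\eta$ and a point where $w\ge-\eta$.

Apply (4) with $z_m\in[x-2m\ell,\,x-(2m-1)\ell]$. The Lagrange coefficients at $x$ are bounded, and their signs do not depend on the choice of the $z_m$ in these intervals. Choosing each $z_m$ according to that sign gives $w(x)\ge-C\eta$. Reflecting one of the intervals about $x$ reverses the sign of the product in (4) and gives $w(x)\le C\eta$. Take $Z_n=C\sqrt n\,D$. $\square$

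**Corollary 4.1.** *For every univariate pattern, every $r\in(0,k]$ and every $L>0$,*
$$\sup_{f\in\mathcal C(\varepsilon)\cap H(r,L)}\mathbb E\sup_{h_n\le x\le1-h_n}|\hat f_n(x)-f(x)|=O(\rho_n).$$
*If $r\in(k-1,k]$, no estimator has a smaller order of risk, even on $[1/4,3/4]$.*

*Proof.* For the upper bound, take $h=h_n$ in Theorem 4.1.

For the lower bound we use the usual many-hypotheses argument; compare [10, Theorem 4.3]. Let $\gamma=r-k+1$. Choose $M=\lfloor h_n^{-\gamma}/4\rfloor$ evenly spread intervals $[a_m,a_m+h_n]$ in $[1/4,3/4]$. Let $f_0$ have zero initial values and $k$th derivative $\varepsilon_kch_n^{\gamma-1}$ on these intervals and zero elsewhere. Put
$$f_m:=f_0+ch_n^r\varphi\big((\cdot-a_m)/h_n\big),$$
where $\varphi\ne0$ is smooth, supported in $[0,1]$, and $|\varphi^{(k)}|\le1$.

All these functions satisfy the constraint of order $k$, and their Hölder norms of order $r$ are $O(c)$. Adding one polynomial of degree less than $k$ and size $O(c)$, of the form (5), enforces the remaining constraints. The hypotheses are separated by order $c\rho_n$. Their Kullback divergences from $f_0$ are $O(c^2\log n)$, while $\log M$ has order $\log n$. For small $c$, Fano's inequality [20, Chapter 2] gives the claim. $\square$

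### 4.2. The two stage estimator

For a regular pattern, Theorem 3.1 gives
$$\|\Pi_{\mathcal C(\varepsilon)}\tilde f-f\|_\infty\le C_k\|\tilde f-f\|_\infty$$
for every first stage estimator $\tilde f$ and every $f\in\mathcal C(\varepsilon)$. Thus projection preserves any sup-norm rate on the whole interval. This can fail for other patterns.

**Proposition 4.1.** *Let $\varepsilon=(1,0,0,1)$ and $r=3$. There is a first stage estimator with sup-norm risk $O(\rho_n)$ over $H(3,2)$ whose projection onto $\mathcal C(\varepsilon)$ has risk at least $c\rho_n^{17/18}$ over $\mathcal C(\varepsilon)\cap H(3,2)$.*

*Proof.* For small $\eta>0$, put $z=\eta^{5/6}$ and
$$f(x):=(x-z)^2+\frac12\int_z^{z+\eta}(x-\tau)_+^2\,d\tau,\qquad e(x):=\frac12\int_z^{z+\eta}(x-\tau)^2\,d\tau .$$
Then $f\in\mathcal C(\varepsilon)\cap H(3,2)$. The quadratic $Q:=(\cdot-z)^2+e$ has minimum $\delta=\eta^3/6+O(\eta^4)$, attained at $x_*=z+O(\eta^2)$. Also $\|Q-f\|_2\lesssim\eta z^{5/2}=o(\eta^3)$.

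Let $g:=\Pi_{\mathcal C(\varepsilon)}(f-\delta)$ and $w:=g-(Q-\delta)$. Since $Q-\delta\in\mathcal C(\varepsilon)$, we have $\|w\|_2=o(\eta^3)$. Moreover $w'''\ge0$ and $w(x_*)\ge0$. Apply (4) with three well separated points of $[1/2,1)$ at which $|w|\lesssim\|w\|_2$. At $x':=z+\eta/2$ this gives $w(x')\le o(\eta^3)$. Thus $W:=w+e$ satisfies
$$W(x')\le\eta^3/24+o(\eta^3),\qquad W(x_*)\ge\eta^3/6-o(\eta^3).$$

On $(0,z]$ we have $W=g-f+\delta$. Apply (4) to $W$ at $x'$ with nodes $z/4$, $z/2$ and $x_*$. The first two Lagrange coefficients are $O(\eta/z)$, and the third is at least one. Hence
$$W(x')\ge W(x_*)-C(\eta/z)\big(\|g-f\|_\infty+\delta\big),$$
so $\|g-f\|_\infty\gtrsim\eta^2z\asymp\delta^{17/18}$.

Now take an estimator with risk at most $c_*\rho_n$ over $H(3,2)$ [20], and choose $\eta$ so that $\delta=2c_*\rho_n$. Replace the estimator by $f-\delta$ whenever it is within $\delta$ of $f$. This adds at most $2\delta$ to its risk. When $f$ is the true function, the replacement occurs with probability at least $1/2$. $\square$

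## 5. Examples without the uniform Lipschitz property

The first two examples use the following observation. Let $F$ be closed and convex. Suppose that $f_0\in F$ and $f_0+\delta(\psi-\varphi)\in F$ for some $\delta>0$. Then $s:=\delta^{-1}\big(\Pi_F(f_0-\delta\varphi)-f_0\big)$ satisfies
$$f_0+\delta s\in F,\qquad\|s+\varphi\|_2\le\|\psi\|_2,\qquad\|s\|_\infty\le\operatorname{Lip}(F)\,\|\varphi\|_\infty.\tag{10}$$

**Proposition 5.1.** *Statement (2) of Theorem 3.1 holds.*

*Proof.* The upper bound follows from $\|s\|_\infty\lesssim\sqrt K\|s\|_2$ on $S_{\mathbf t}$.

For the lower bound, let $j$ be tangential. Changing all signs if necessary, assume $\varepsilon_j=1$. Let $K$ be large and $h=1/K$. Let $\Delta$ consist of $k+1$ consecutive knots in $[1/4,1/2]$, the last of which is $t$. Let $F$ be the set of splines in $\mathcal C(\varepsilon)$ with no interior knots outside $\Delta$. Testing $\varepsilon_kf^{(k)}$ against nonnegative functions supported off $\Delta$, Lemma 3.2(2) shows that $\operatorname{Lip}(F)$ is a lower bound for both $\operatorname{Lip}(\mathcal C(\varepsilon))$ and $\operatorname{Lip}(\mathcal C_{\mathbf t}(\varepsilon))$. It suffices to prove $\operatorname{Lip}(F)\gtrsim\sqrt K$.

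The B-spline $B$ with knots $\Delta$ equals $((t-x)/h)^{k-1}/(k-1)!$ on $[t-h,t]$. Fix a large constant $\kappa$. For large $K$ there is $z\in(t-h,t)$ with $|B^{(j)}(z)|=\kappa\sqrt h$. Put
$$\varphi:=x^j/j!,\qquad\psi:=2B/B^{(j)}(z),\qquad\text{so that }\|\psi\|_2\lesssim1/\kappa .$$

To construct $f_0$, start with a spline whose jumps at all points of $\Delta$ are nonzero and have sign $\varepsilon_k$. Add multiples of $x^{k-1},\dots,x^{j+2}$ in turn, so that the constraints of these orders are strict and $f_0^{(j+2)}>0$. This is possible because $j+2\le k-1$ and $\varepsilon_{j+2}\ge0$. Since $\varepsilon_{j+1}=0$, we may next add multiples of $x^{j+1}$ and $x^j$ to obtain $f_0^{(j)}(z)=f_0^{(j+1)}(z)=0$. Then $f_0^{(j)}$ is positive except at $z$. Finally, make the lower order constraints strict by adding a polynomial of degree less than $j$.

Since $(\psi-\varphi)^{(j)}(z)=1$, we have $f_0+\delta(\psi-\varphi)\in F$ for small $\delta$. The spline $s$ in (10) satisfies $s^{(j)}(z)\ge0$. Let $q$ be its polynomial piece on $[t,1]$. All coefficients of $q+\varphi$ are $O(1/\kappa)$. For large $\kappa$, therefore, $q^{(j)}(z)\le-1/2$ and $\|q\|_\infty\lesssim1$. On $[t-h,t]$ we have $s=q+cB$ for some $c$, so $|c|\kappa\sqrt h\ge1/2$. Hence $|s(t-h)|\gtrsim h^{-1/2}$, and (10) completes the proof. $\square$

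**Proposition 5.2.** *Let $d=2$, and let $\varepsilon$ be supported on $(a,0)$ and $(0,b)$, where $a\ge2$ and $b\ge1$. Then $\operatorname{Lip}(\mathcal C(\varepsilon))=\infty$.*

*Proof.* Assume $\varepsilon_{(a,0)}=1$. In the variable $x_1$, take $\Delta$, $t$, $B$ and $z$ as above, with $k=a$ and $j=0$.

In the variable $x_2$, fix interior knots $\tau_0<\dots<\tau_{b+1}$, and let $(N_l)$ be the B-spline basis of order $b$ on $[0,1]$. Let $J$ denote $\varepsilon_{(0,b)}$ times the jump of $\partial_2^{b-1}$ at $\tau_1$. On the B-splines with knots $\tau_0,\dots,\tau_b$ and $\tau_1,\dots,\tau_{b+1}$, the functional $J$ has opposite signs. Label these two so that $JN_1<0<JN_2$.

Let $F$ consist of those $f\in\mathcal C(\varepsilon)$ for which $\partial_2^bf$ is supported on the lines $x_2=\tau_i$ and $\partial_1^af$ is supported on
$$(\Delta\times\operatorname{supp}N_1)\cup(\{z\}\times\operatorname{supp}N_2).$$
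By Lemma 3.2(2), $\operatorname{Lip}(F)\le\operatorname{Lip}(\mathcal C(\varepsilon))$. A spline that vanishes outside $\operatorname{supp}N_l$, for $l=1$ or $2$, is a multiple of $N_l$. Hence every element of $F$ has the form
$$\sum_lg_l(x_1)N_l(x_2),\tag{11}$$
where $g_1$ is a spline of order $a$ with knots in $\Delta$, $g_2$ has at most the knot $z$, and the other $g_l$ are polynomials of degree less than $a$.

Let $g$ be a spline of order $a$ with positive jumps at the points of $\Delta$ and $g(z)=g'(z)=0$. Put $v:=|\cdot-z|$ if $a=2$, and $v:=(\cdot-z)^2$ if $a\ge3$. Then $|g|$ is bounded by a multiple of $v$. Define
$$f_0:=\theta g(x_1)N_1(x_2)+v(x_1)N_2(x_2)+w(x_2).$$
Here $\theta>0$ is small, and the spline $w$ has no jump at $\tau_1$ and large jumps of sign $\varepsilon_{(0,b)}$ at the other $\tau_i$. Then $f_0\in F$, and $Jf_0$ is positive except at $x_1=z$, where it vanishes.

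Set
$$\varphi:=\frac{N_2}{JN_2},\qquad\psi:=\frac{2B(x_1)N_1(x_2)}{B(z)\,JN_1}.$$
Again $\|\psi\|_2\lesssim1/\kappa$, and $f_0+\delta(\psi-\varphi)\in F$ for small $\delta$. The function $s$ in (10) has the form (11) and satisfies $(Js)(z)\ge0$.

Let $q=\sum_lq_lN_l$ be the polynomial continuation of $s$ from $x_1>t$. For large $\kappa$, it is bounded and $(Jq)(z)\le-1/2$. Now $g_l(z)=q_l(z)$ for $l\ne1$, while $g_1=q_1+cB$ on $[t-h,t]$. Thus $|c|\gtrsim h^{-1/2}$. By (2), $\|s\|_\infty\gtrsim\|g_1\|_\infty\gtrsim h^{-1/2}$. Let $h\to0$. $\square$

The last example adapts Bohr's construction of nearly disjoint rectangles with a common corner [17].

**Proposition 5.3.** *Let $d\ge2$, and let $\varepsilon$ be supported on a single $\alpha$ with all $\alpha_i\ge1$. Then $\operatorname{Lip}(\mathcal C(\varepsilon))=\infty$.*

*Proof.* Assume $\varepsilon_\alpha=(-1)^{|\alpha|}$. Then $g\in\mathcal C(\varepsilon)$ if and only if $\langle g,\partial^\alpha\omega\rangle\ge0$ for all test functions $\omega\ge0$.

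Fix $M\in\mathbb N$ and a small $\theta>0$. For $1\le l\le M$, put
$$c_l:=(\theta^l,\theta^{M+1-l},\tfrac14,\dots,\tfrac14),\qquad\phi_l(x):=\prod_i(1-x_i/c_{l,i})^{\alpha_i-1}\mathbf 1_{\{x_i<c_{l,i}\}}.$$
Then $f:=\sum_l\phi_l$ lies in $\mathcal C(\varepsilon)$. The supports of the $\phi_l$ have a common volume $v$, and any two overlap in volume at most $\theta v$. With $y:=\min(f,1)$ and $g:=\Pi_{\mathcal C(\varepsilon)}y$, it follows that
$$\|g-f\|_2\le\|y-f\|_2\le M^2\sqrt{\theta v}.$$

Choose a smooth $\vartheta$ supported in $(1/2,2)$ with $0\le\vartheta\le1=\vartheta(1)$. The test functions
$$\omega_l(x):=\prod_ix_i^{\alpha_i-1}\vartheta(x_i/c_{l,i})$$
have disjoint supports. They satisfy $\|\partial^\alpha\omega_l\|_2\lesssim v^{-1/2}$ and $\langle f,\partial^\alpha\omega_l\rangle=\prod_i(\alpha_i-1)!$. Thus $\langle g,\partial^\alpha\omega_l\rangle\ge1/2$ for small $\theta$.

Let $\chi$ be a standard cutoff that rises from $0$ to $1$ on $[\theta^M/4,\theta^M/2]$ and falls to $0$ on $[1/2,3/4]$. Then $\omega:=\prod_ix_i^{\alpha_i-1}\chi(x_i)$ dominates $\sum_l\omega_l$. By scaling, $\|\partial^\alpha\omega\|_1\lesssim1$. Hence
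$$M/2\le\langle g,\partial^\alpha\omega\rangle\lesssim\|g\|_\infty .$$
Since $\|y\|_\infty\le1$ and $M$ is arbitrary, the claim follows. $\square$

## 6. Conclusions

Among derivative sign constraints, least squares is stable in the sup-norm only for constraints of order at most one and for regular patterns in a single variable. In one variable it is always stable in the multiresolution norm, which is enough for optimal uniform rates from raw data. The single stage rate excludes a shrinking neighborhood of the boundary. On the whole interval, the two stage estimator is justified for regular patterns. We have not determined multivariate rates, or whether an operator other than least squares is sup-norm Lipschitz for every pattern.

## 7. Appendix: Proof of the uniform Lipschitz property

### 7.1. Overview of the proof

Regard the coefficient $b_{p,i}$ as a *node* $(p,i)$ at *level* $p$. It is an *end node* if $i\in\{1,n_p\}$. For a regular pattern, all active side conditions say that certain nodes vanish. The key result is therefore the following.

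**Theorem 7.1.** *Let $\mathbf t$ be any knot sequence and $1\le p_0\le k$. Let $\mathcal A$ consist of at most two arbitrary nodes at level $p_0$ and any set of end nodes at levels $p_0+1,\dots,k$. Then*
$$V:=\{s\in S_{\mathbf t}:\ b_{p,i}(s)=0\text{ for all }(p,i)\in\mathcal A\}$$
*satisfies $\|P_V\|_\infty\le C_k$.*

After deleting redundant conditions, we may assume that they are linearly independent. Let $N\le2k$ be their number, and let $A$ be their $N\times n_k$ matrix in the basis $(B_{k,i})$. Put $\mathcal A_p:=\{i:(p,i)\in\mathcal A\}$.

We look for $N$ B-splines whose coefficients can be adjusted to meet the conditions at bounded cost in both $L_1$ and $L_\infty$. By Cramer's rule, this requires one minor of $A$ that is nearly maximal under two different weightings. Section 7.2 expands the minors without cancellation. Section 7.3 finds a term that is nearly optimal at all levels at once. Section 7.4 passes from the resulting oblique projector to the orthogonal one.

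### 7.2. Minors of the matrix $A$

A *chain* is a sequence of sets $I_p\subset\{1,\dots,n_p\}$, for $p_0\le p\le k$, with the following properties. First, $I_{p_0}=\mathcal A_{p_0}$. Second, $I_{p+1}$ is the disjoint union of $\mathcal A_{p+1}$ and the image of $I_p$ under an injection that sends each $i$ to $i$ or $i+1$.

There are at most $2^{kN}$ chains, and $|I_p|$ does not depend on the chain. Write $H_p(I):=\prod_{i\in I}h_{p,i}$, and let $A_I$ be the submatrix of $A$ with columns $I$. The next lemma is an instance of the expansion of minors in disjoint paths [11].

**Lemma 7.1.** *There is $c>0$, independent of $I$, such that for $|I|=N$,*
$$|\det A_I|=c\sum_{\text{chains with }I_k=I}\ \prod_{p=p_0}^{k-1}H_p(I_p)^{-1}.$$

*Proof.* In the variables $\tilde b_{p,i}=(-1)^{p+i}b_{p,i}$, equation (1) reads
$$\tilde b_{p,i}=\frac p{h_{p,i}}\big(\tilde b_{p+1,i}+\tilde b_{p+1,i+1}\big).$$
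Let $D_p$ be this bidiagonal matrix. Its minor with rows $I$ and columns $I'$ equals $p^{|I|}/H_p(I)$ if $I'$ is the image of $I$ under an injection as above, and zero otherwise.

Let $A^{(p)}$ express the conditions of level at most $p$ in terms of $\tilde b_{p,\cdot}$. The only nonzero maximal minor of $A^{(p_0)}$ has columns $\mathcal A_{p_0}$ and equals $\pm1$. The matrix $A^{(p+1)}$ is $A^{(p)}D_p$ with unit rows appended for $\mathcal A_{p+1}$. These rows select the first or last column, so expanding a maximal minor along them produces a sign that is independent of the other columns. The formula now follows by induction from the Cauchy–Binet formula. $\square$

### 7.3. Construction of an optimal chain

**Lemma 7.2.** *There is a chain $(I_p^*)$ such that $H_p(I_p^*)\le k^NH_p(I_p)$ for every chain $(I_p)$ and every $p_0\le p\le k$.*

*Proof.* Let $\lambda_{p,i}$ be the length of the longest knot interval in the support of $B_{p,i}$. Then $\lambda_{p,i}\le h_{p,i}\le k\lambda_{p,i}$.

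*Construction.* Split $I_p^*$ into maximal runs $R=\{u,\dots,v\}$ of consecutive integers. The sets $R^+:=\{u,\dots,v+1\}$ are disjoint. No $R^+$ contains two elements of $\mathcal A_{p+1}$. Otherwise $R=\{1,\dots,n_p\}$, and there would be $n_p+2$ independent conditions on the $n_p+1$ coefficients of level $p+1$.

If $R^+$ meets $\mathcal A_{p+1}$, keep all of $R^+$. Otherwise, delete from $R^+$ one index with the largest $\lambda_{p+1,i}$. Let $I_{p+1}^*$ be the union of $\mathcal A_{p+1}$ and the kept indices. This defines a chain.

*A counting inequality.* Fix $\tau>0$ and a maximal block $X$ of consecutive knot intervals of length at most $\tau$. Let $X_p$ be the set of $i$ for which the support of $B_{p,i}$ lies in the closure of $X$. It is an interval of integers. Moreover,
$$i\in X_{p+1}\iff\{i-1,i\}\cap\{1,\dots,n_p\}\subset X_p.\tag{12}$$
Consequently, every chain satisfies
$$|I_{p+1}\cap X_{p+1}|\le\min\big\{|X_{p+1}|,\ |I_p\cap X_p|+|\mathcal A_{p+1}\cap X_{p+1}|\big\}.\tag{13}$$

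We claim that $(I_p^*)$ attains equality. Consider a run $R$ that meets $X_p$. If $R^+\not\subset X_{p+1}$, then $R^+$ contains an index whose support overlaps $X$ without being contained in it. That index has $\lambda_{p+1,i}>\tau$, so no element of $R^+\cap X_{p+1}$ is deleted. There are three cases.

* If $R^+\subset X_{p+1}$, then $R\subset X_p$. The run contributes $|R|$ elements to $(I_{p+1}^*\setminus\mathcal A_{p+1})\cap X_{p+1}$.
* If $R^+\not\subset X_{p+1}$ and $X_p\subset R$, then $X_{p+1}\subset R^+$. Hence $X_{p+1}\subset I_{p+1}^*$, and equality holds in (13).
* If $R^+\not\subset X_{p+1}$ and $X_p\not\subset R$, then $R\cap X_p$ is a proper initial or final segment of $X_p$. By (12), $R^+\cap X_{p+1}$ has exactly $|R\cap X_p|$ elements, and none is an end node. All of them are kept.

If the second case never occurs, summing over the runs gives equality in (13). This proves the claim.

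*Conclusion.* By induction on $p$, every chain satisfies $|I_p\cap X_p|\le|I_p^*\cap X_p|$. Summing over the blocks $X$ gives
$$|\{i\in I_p:\lambda_{p,i}\le\tau\}|\le|\{i\in I_p^*:\lambda_{p,i}\le\tau\}|\qquad\text{for all }\tau>0.$$
Since $|I_p|=|I_p^*|$, it follows that $\prod_{i\in I_p^*}\lambda_{p,i}\le\prod_{i\in I_p}\lambda_{p,i}$. $\square$

### 7.4. Proof of Theorem 7.1

Let $I^*:=I_k^*$. By Lemmas 7.1 and 7.2, $A_{I^*}$ is invertible, and every set $I$ of $N$ columns satisfies
$$|\det A_I|\lesssim|\det A_{I^*}|,\qquad\frac{|\det A_I|}{H_k(I)}\lesssim\frac{|\det A_{I^*}|}{H_k(I^*)}.$$
Index the rows of $(r_{il}):=A_{I^*}^{-1}A$ by $i\in I^*$. Cramer's rule gives
$$|r_{il}|\lesssim\min\{1,\ h_{k,l}/h_{k,i}\}.\tag{14}$$
At most $kN$ columns of this matrix are nonzero. Define $R:S_{\mathbf t}\to S_{\mathbf t}$ by
$$R\Big(\sum_lb_lB_{k,l}\Big):=\sum_{i\in I^*}\Big(\sum_lr_{il}b_l\Big)B_{k,i}.$$
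Then $R^2=R$ and $\ker R=V$. By (2), (3) and (14), the operator $T:=RP_{S_{\mathbf t}}$ satisfies $\|T\|_1\lesssim1$ and $\|T\|_\infty\lesssim1$. Hence $\|T^*T\|_\infty\lesssim1$.

Let $W$ be the orthogonal complement of $V$ in $S_{\mathbf t}$, so that $\dim W=N$ and $\ker T=W^\perp$. For $w\in W$ we have $Tw-w\in V$, and therefore $\|Tw\|_2\ge\|w\|_2$. Thus the eigenvalues $\nu_1,\dots,\nu_N$ of $T^*T$ on $W$ are at least one, and
$$P_W=\mathrm{Id}-\prod_{m=1}^N\big(\mathrm{Id}-\nu_m^{-1}T^*T\big).$$
This gives $\|P_W\|_\infty\lesssim1$. Since $P_V=P_{S_{\mathbf t}}-P_W$, the theorem follows from (3). $\square$

### 7.5. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* By Proposition 5.1, only statement (1) remains. Let $\varepsilon$ be regular and let $j<k$ with $\varepsilon_j\ne0$. For a spline that satisfies the constraints of higher order, there are three possibilities.

* If $\varepsilon_{j+1}\ne0$, then $s^{(j)}$ is monotone, and the constraint reduces to one endpoint.
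* If $\varepsilon_{j+1}=0$ and $j\le k-3$, then $\varepsilon_{j+2}=-\varepsilon_j$. So $\varepsilon_js^{(j)}$ is concave, and the constraint reduces to the two endpoints.
* If $\varepsilon_{j+1}=0$ and $j=k-2$, then $s^{(j)}$ is piecewise linear, and the constraint reduces to the knots.

Thus $\mathcal C_{\mathbf t}(\varepsilon)$ is polyhedral. Let $\hat s$ belong to it, and let $\mathbf t'$ be its sequence of actual knots together with $0$ and $1$. The active jump inequalities define $S_{\mathbf t'}$. By (1), the active endpoint inequalities are end node conditions for $\mathbf t'$.

In the third case, $\hat s^{(k-2)}$ has one sign, is convex or concave, and has a kink at each interior knot of $\mathbf t'$. Its zero set is therefore empty, one knot of $\mathbf t'$, one closed knot interval of $\mathbf t'$, or $\{0,1\}$. The corresponding active conditions amount to at most two nodes at level 2, and there is no condition at level 1.

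Theorem 7.1 now bounds every projector in Lemma 3.1, with $p_0=2$ if the third case occurs and $p_0=1$ otherwise. This bounds $\operatorname{Lip}(\mathcal C_{\mathbf t}(\varepsilon))$. Lemmas 2.1 and 3.2(1) give the same bound for $\mathcal C(\varepsilon)$. $\square$

**Remark 7.1.** Statement (1) also holds for the discrete least squares criterion of [10], when all knot intervals have length $\gtrsim1/K$ and $K/n$ is small. Define $\Lambda y\in S_{\mathbf t}$ by $\langle\Lambda y,s\rangle=\int ys\,d\mu_n$ for $s\in S_{\mathbf t}$. By (3) and (9), $\|\Lambda y\|_\infty\lesssim\max_i|y(x_i)|$, and $\|\Lambda s-s\|_\infty\lesssim(K/n)\|s\|_\infty$ on $S_{\mathbf t}$. The $L_2(\mu_n)$ projection $s$ of $y$ onto a subspace $V$ as above satisfies $s=P_V(\Lambda y+s-\Lambda s)$. Hence $\|s\|_\infty\lesssim\max_i|y(x_i)|$.

*Proof of Theorem 3.2.* Case (b) is sufficient by Theorem 3.1 and Lemma 3.2(4).

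For case (a) we use the classical lattice argument. Let $f,f'$ be the projections of $y,y'$, and put $c:=\|y-y'\|_\infty$ and $w:=(f-f'-c)_+$. The functions $f-w=\min(f,f'+c)$ and $f'+w=\max(f-c,f')$ lie in $\mathcal C(\varepsilon)$. Adding the two optimality conditions gives
$$\|w\|_2^2\le\langle f-f'-(y-y'),w\rangle\le0 .$$
By symmetry, $\|f-f'\|_\infty\le c$.

Conversely, suppose that neither (a) nor (b) holds. We use Lemma 3.2(4) to delete unused variables.

* If only one variable occurs, the pattern is not regular, and Theorem 3.1 applies.
* If some constraint is a mixed derivative, then so is some maximal constraint. Keep only that one, and apply Lemma 3.2(3) and Proposition 5.3.
* Otherwise, all constraints are pure derivatives, at least two variables occur, and one of them has order at least two. Keep the highest constraint in that variable and in one other, and apply Lemma 3.2(3) and Proposition 5.2.

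In each case $\operatorname{Lip}(\mathcal C(\varepsilon))=\infty$. $\square$
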